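# Viscosity approximation without resolvents for differentiable equilibrium problems on arbitrary closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity scheme of Iemoto and Takahashi finds a common solution of a monotone equilibrium problem and a fixed point problem, but each step requires solving another equilibrium problem. We replace this step by finitely many convex minimizations and retain strong convergence. The result holds on every closed convex subset of a real Hilbert space, for bifunctions that satisfy the Blum–Oettli conditions and are differentiable on the diagonal. It covers all solvable monotone hemicontinuous variational inequalities, without continuity or local boundedness. The key is that Minty's lemma for these operators remains true when the test points are confined to an arbitrary dense subset. Subdifferentiability does not suffice. On every closed convex set without a core point, such as the positive cone of $\ell^2$, each deterministic method that sees a bifunction $T$ only through its sections $T(d,\cdot)$ fails on some strongly monotone problem with continuous, subdifferentiable sections.

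*2020 Mathematics Subject Classification:* 47H05, 47J25, 49J40, 65K15.

*Key words and phrases:* Viscosity approximation method, equilibrium problem, hemicontinuous operator, Minty's lemma, explicit method.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $T:C\times C\to\mathbb R$ defines the equilibrium problem of finding $z\in C$ with

$$T(z,y)\ge0\quad\text{for all }y\in C.\tag{1}$$

We write $EP(T)$ for its solution set. The choice $T(x,y)=g(y)-g(x)$ gives convex minimization, and $T(x,y)=\langle Ax,y-x\rangle$ gives a variational inequality.

Under the conditions (A1)–(A4) of Blum and Oettli [2], recalled in Section 2, problem (1) has a resolvent $T_r$, studied by Combettes and Hirstoaga [4]. Takahashi and Takahashi [22] combined it with Moudafi's viscosity method [16] to approximate a solution that also lies in the fixed point set $F(S)$ of a nonexpansive mapping. Using Suzuki's averaging idea [21], Iemoto and Takahashi obtained the following theorem.

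**Theorem 1.1** (Iemoto–Takahashi [7]). *Assume (A1)–(A4). Let $S:C\to H$ be nonexpansive with $F(S)\cap EP(T)\ne\emptyset$, and let $f:H\to H$ be a contraction. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy*

$$\begin{gathered}\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\\ \inf_n r_n>0,\qquad r_{n+1}-r_n\to0.\end{gathered}\tag{2}$$

*Starting from any $x_1\in H$, put $u_n=T_{r_n}x_n$ and*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nSu_n+(1-\beta_n)x_n\bigr).\tag{3}$$

*Then $x_n\to z$, where $z=P_{F(S)\cap EP(T)}f(z)$.*

The conditions on the parameters have since been relaxed; see Sulaver [20] for recent results on related schemes. However, $u_n$ is itself the solution of an equilibrium problem. In the application treated in [7], finding it is a convex minimization. In general it is not.

The methods that avoid the resolvent require more of $T$. Extragradient–viscosity methods, such as those of Hieu [6], assume subdifferentiability of $T(x,\cdot)$, weak upper semicontinuity of $T(\cdot,y)$, and the Lipschitz-type condition

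$$T(x,y)+T(y,w)\ge T(x,w)-c\|x-y\|^2-c'\|y-w\|^2.\tag{4}$$

Linesearch methods assume joint weak continuity [23]. Direct methods for variational inequalities assume boundedness on bounded sets [1], and Nevanlinna [19] treated continuous monotone operators.

The existence theory of Browder [3] and Hartman–Stampacchia [5] needs, besides coercivity, only that $A$ be monotone and hemicontinuous on $C$. At interior points of $C$ this implies local boundedness [9]. Elsewhere it does not (Example 4.1), and many important constraint sets have no interior. We know of no earlier explicit method that converges under these classical hypotheses on every $C$.

In this paper we give such a method and show where its scope ends.

- For a monotone hemicontinuous operator, Minty's lemma [14] holds with test points from any dense subset of $C$ (Theorem 3.1 and Corollary 3.1). The closest results known to us, by Luc [13] and László and Viorel [12], use dense sets with additional properties along segments.
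- If $T$ satisfies (A1)–(A4) and is differentiable on the diagonal, finitely many convex minimizations give $T_rx$ to a certified accuracy. Theorem 1.1 then holds without resolvents, on every $C$ and with the same parameters (Theorems 3.2 and 3.3).
- If $C$ has no core point, no deterministic method based on sections works for all subdifferentiable bifunctions, even strongly monotone ones. On such sets, (4) also cannot simply be deleted from the hypotheses of [6], whatever method of this kind is used (Theorem 3.4).

Our inner procedure is a cutting-plane method in the tradition of Kelley [10] and Iusem–Sosa [8], with a merit function like that of Nesterov and Scrimali [18]. Its subproblems grow in size, and we claim no rate of convergence. The negative result uses the resisting-oracle principle of Nemirovski and Yudin [17].

## 2. Preliminaries

We write $\to$ for strong convergence and $P_K$ for the metric projection onto a closed convex set $K$. The Blum–Oettli conditions are the following, for all $x,y,z\in C$:

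(A1) $T(x,x)=0$;

(A2) $T(x,y)+T(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}T(x+t(z-x),y)\le T(x,y)$;

(A4) the *section* $T(x,\cdot)$ is convex and lower semicontinuous.

We call $T$ *strongly monotone* if $T(x,y)+T(y,x)\le-\sigma\|x-y\|^2$ for some $\sigma>0$ and all $x,y\in C$.

**Lemma 2.1** (Blum–Oettli [2], Combettes–Hirstoaga [4]). *Assume (A1)–(A4). For $r>0$ and $x\in H$, exactly one point $u=T_rx$ of $C$ satisfies*

$$rT(u,y)+\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$

*The mapping $T_r$ is nonexpansive.*

An operator $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. We call it *hemicontinuous* if $t\mapsto\langle A(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in C$. Weak continuity along segments implies this. Our additional hypothesis is:

(A5) there are a monotone hemicontinuous $A:C\to H$ and a lower semicontinuous convex $g:C\to\mathbb R$ such that

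$$T(x,y)\ge\langle Ax,y-x\rangle+g(y)-g(x)\quad\text{for all }x,y\in C.$$

The method will not need to know $A$ or $g$. We say that $T$ is *differentiable on the diagonal* if for each $x\in C$ there is $Ax\in H$ with

$$\lim_{t\downarrow0}t^{-1}T(x,x+t(y-x))=\langle Ax,y-x\rangle\quad\text{for all }y\in C.$$

**Lemma 2.2.** *If $T$ satisfies (A1)–(A4) and is differentiable on the diagonal, then (A5) holds with $g=0$.*

*Proof.* Convexity gives $T(x,y)\ge\langle Ax,y-x\rangle$, so $A$ is monotone by (A2). Put $x_t=x+t(y-x)$. The function $\psi(t)=\langle Ax_t,y-x\rangle$ is nondecreasing. For $0\le t<s<t'\le1$ we have $(t'-s)\psi(s)\le T(x_s,x_{t'})$. Letting $s\downarrow t$ and using (A3), we get

$$(t'-t)\psi(t+)\le T(x_t,x_{t'}).$$

Dividing by $t'-t$ and letting $t'\downarrow t$ gives $\psi(t+)\le\psi(t)$. So $\psi$ is right continuous. Left continuity follows by exchanging $x$ and $y$. □

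A point $d\in C$ is a *core point* if for every $w\in C$ there is $t>0$ with $d+t(d-w)\in C$. The positive cones of $\ell^2$ and $L^2(0,1)$ have no core point, since no element of either cone has multiples dominating all the others.

**Lemma 2.3.** *Suppose that $0\in C$ and that $d\in C$ is not a core point. For any $\eta,\Lambda>0$ there are $w\in C$ with $\|w\|\le1$ and a continuous affine function $\lambda$, nonnegative on $C$, such that $\lambda(d)<\eta$ and $\lambda(w)\ge\Lambda$.*

*Proof.* Choose $w'\in C$ with $d+t(d-w')\notin C$ for all $t>0$. Put $s=(1+\|w'\|)^{-1}$, $w=sw'$ and $t=\eta s/\Lambda$. By separation, some continuous affine $\lambda$ is nonnegative on $C$ and negative at $d+t(d-w')$. Hence $0\le\lambda(d)<t\lambda(w')$. Scale $\lambda$ so that $\lambda(w')=\Lambda/s$. Then $\lambda(d)<\eta$, and $\lambda(w)\ge s\lambda(w')=\Lambda$ because $\lambda(0)\ge0$. □

An *explicit method* on $C$ is a deterministic rule that selects $d_1\in C$ and, for every $n$, uses the functions $T(d_1,\cdot),\dots,T(d_n,\cdot)$ to select an output $z_n\in H$ and a point $d_{n+1}\in C$. No restriction is placed on memory or computation. This includes extragradient, linesearch, subgradient and cutting-plane methods that evaluate $T$ only on $C\times C$.

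## 3. Main theorems

We begin with the property of hemicontinuous operators on which the method rests.

**Theorem 3.1.** *Let $A:C\to H$ be monotone and hemicontinuous, and let $D$ be any dense subset of $C$. For every $y\in C$ there is a sequence $\{d_k\}\subset D$ such that*

$$d_k\to y\quad\text{and}\quad\langle Ad_k,d_k-y\rangle\to0.$$

*Proof.* Put

$$\kappa(y)=\sup_{\delta>0}\ \inf\{\langle Ad,d-y\rangle:d\in D,\ \|d-y\|<\delta\}.$$

Since $\langle Ad,d-y\rangle\ge\langle Ay,d-y\rangle$, we have $\kappa\ge0$. It suffices to show that $Y=\{y\in C:\kappa(y)>0\}$ is empty. Suppose it is not.

The sets

$$F_m=\{x\in C:\langle Az,x-z\rangle\le m\|x-z\|\text{ for all }z\in C\},\qquad m\in\mathbb N,$$

are closed. They cover $C$, because monotonicity gives $x\in F_m$ whenever $m\ge\|Ax\|$. By Baire's theorem in $\overline Y$, there are $m$ and an open set $U$ with $\emptyset\ne U\cap\overline Y\subset F_m$.

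Take $y\in U\cap Y$. Choose $c>0$ and an open ball $V\subset U$, with centre $y$ and radius $\delta$, such that

$$\langle Ad,d-y\rangle\ge3c\quad(d\in D\cap V),\qquad\delta\max\{m,\|Ay\|\}<c.\tag{5}$$

Fix $d\in D\cap V$, and put $x_t=y+t(d-y)$ and $\psi(t)=\langle Ax_t,d-y\rangle$. The function $\psi$ is continuous and nondecreasing, with $\psi(0)<c$ and $\psi(1)\ge3c$. So there are $0<t_1<t_2<1$ with $\psi(t_1)=c$ and $\psi(t_2)=2c$. Fix $t\in(t_1,t_2)$ and let $x=x_t\in V$.

First, $x\notin F_m$, since

$$\langle Ax_{t_1},x-x_{t_1}\rangle=(t-t_1)c>m\|x-x_{t_1}\|.$$

Next we show that $x\in Y$. Write $x=(1-s)y+sw$, where $w=x_{t_2}$ and $s=t/t_2$. For $d'\in D\cap V$, monotonicity and (5) give

$$\begin{aligned}\langle Ad',d'-x\rangle&=(1-s)\langle Ad',d'-y\rangle+s\langle Ad',d'-w\rangle\\&\ge3c(1-s)+s\langle Aw,d'-w\rangle.\end{aligned}$$

As $d'\to x$, the last expression tends to

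$$3c(1-s)-2cs(t_2-t)=c(1-s)(3-2t)>0.$$

Thus $x\in U\cap Y\subset F_m$, a contradiction. □

The same proof applies to operators from a closed convex subset of any Banach space into the dual space.

**Corollary 3.1.** *Let $A$ and $D$ be as in Theorem 3.1. If $w\in C$ and $\langle Ad,d-w\rangle\ge0$ for all $d\in D$, then $\langle Aw,y-w\rangle\ge0$ for all $y\in C$.*

*Proof.* Given $y\in C$, apply Theorem 3.1 at $x=(w+y)/2$. We have

$$2\langle Ad_k,d_k-x\rangle=\langle Ad_k,d_k-w\rangle+\langle Ad_k,d_k-y\rangle\ge\langle Ay,d_k-y\rangle.$$

In the limit, $\langle Ay,y-w\rangle\ge0$. Now replace $y$ by $w+t(y-w)$, divide by $t$, and let $t\downarrow0$. □

We next describe the procedure that replaces the resolvent. Fix a list $\omega_1,\omega_2,\dots$ containing every finitely supported probability vector on $\{0,1,2,\dots\}$ with rational entries. Allowing repetitions, arrange that $\omega_k$ is supported in $\{0,\dots,k-1\}$. Given $x\in H$, $r>0$ and any $v_0\in C$, define for $k=1,2,\dots$

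$$\begin{cases}d_k=\sum_{i<k}\omega_k(i)\,v_i,\\[2pt]\Phi_k(y)=\max_{1\le i\le k}\bigl\{rT(d_i,y)+\langle y-x,y-d_i\rangle\bigr\},\\[2pt]v_k=\operatorname{argmin}_{y\in C}\Phi_k(y),\qquad\mu_k=\Phi_k(v_k).\end{cases}\tag{6}$$

Each step uses one new section and solves one strongly convex minimization problem.

**Theorem 3.2.** *Assume (A1)–(A5). Then procedure (6) satisfies*

$$\|v_k-T_rx\|^2\le-\mu_k\quad\text{for all }k\ge1,\qquad\text{and}\qquad\mu_k\to0.$$

*Proof.* The function $\Phi_k-\|\cdot\|^2$ is convex and lower semicontinuous. So $v_k$ is well defined, and

$$\Phi_k(y)\ge\mu_k+\|y-v_k\|^2\quad(y\in C).\tag{7}$$

Let $u=T_rx$. By (A2) and Lemma 2.1, $rT(d,u)+\langle u-x,u-d\rangle\le0$ for every $d\in C$. Hence $\Phi_k(u)\le0$, and (7) gives the first assertion.

For $l\ge k$ we have $\Phi_l\ge\Phi_k$, so (7) also gives $\|v_l-v_k\|^2\le\mu_l-\mu_k$. Therefore $\mu_k$ increases to some $\mu\le0$, and $v_k$ converges strongly to some $v\in C$.

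By (A5), for $l\ge i$,

$$r\bigl(\langle Ad_i,v_l-d_i\rangle+g(v_l)-g(d_i)\bigr)+\langle v_l-x,v_l-d_i\rangle\le\mu.$$

The case $i=1$ shows that $\gamma=\limsup_lg(v_l)<\infty$. Also $\gamma\ge g(v)$. Taking the upper limit in $l$, we obtain

$$r\bigl(\langle Ad_i,v-d_i\rangle+\gamma-g(d_i)\bigr)+\langle v-x,v-d_i\rangle\le\mu\quad\text{for all }i.\tag{8}$$

Let $\varepsilon>0$, and choose $N$ with $g(v_l)\le\gamma+\varepsilon$ for $l\ge N$. Let $D$ be the set of rational convex combinations of the points $v_l$, $l\ge N$. Every point of $D$ is some $d_i$, and $g\le\gamma+\varepsilon$ on $D$. The set $\overline D$ is closed and convex and contains $v$.

Theorem 3.1, applied on $\overline D$, gives points $d\in D$ tending to $v$ along which $\langle Ad,v-d\rangle\to0$. Substituting them in (8) gives $-r\varepsilon\le\mu$. Hence $\mu=0$. □

We can now remove the resolvent from Theorem 1.1.

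**Theorem 3.3.** *Let $C$ be any nonempty closed convex subset of $H$, and let $T$ satisfy (A1)–(A5). Let $S:C\to H$ be nonexpansive with $F(S)\cap EP(T)\ne\emptyset$, and let $f:H\to H$ be a contraction. Assume (2), and let $\varepsilon_n>0$ with $\sum_n\varepsilon_n<\infty$.*

*Starting from any $x_1\in H$, run (6) with $x=x_n$ and $r=r_n$ until $-\mu_k\le\varepsilon_n^2$. Put $u_n=v_k$ and define $x_{n+1}$ by (3). Then every inner run is finite, and $x_n\to z$, where $z=P_{F(S)\cap EP(T)}f(z)$.*

*Proof.* By Theorem 3.2, each run terminates and $\|u_n-T_{r_n}x_n\|\le\varepsilon_n$. Let $\{\bar x_n\}$ be the exact sequence of Theorem 1.1 with $\bar x_1=x_1$, and let $b<1$ be the contraction constant of $f$. Since $S$ and $T_{r_n}$ are nonexpansive,

$$\|x_{n+1}-\bar x_{n+1}\|\le\bigl(1-(1-b)\alpha_n\bigr)\|x_n-\bar x_n\|+\varepsilon_n.$$

Iterating from any $N$ and using $\sum_n\alpha_n=\infty$, we get $\limsup_n\|x_n-\bar x_n\|\le\sum_{n\ge N}\varepsilon_n$. So $x_n-\bar x_n\to0$, and Theorem 1.1 completes the proof. □

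**Corollary 3.2.** *Theorems 3.2 and 3.3 hold for every $T$ that satisfies (A1)–(A4) and is differentiable on the diagonal.*

*Proof.* Apply Lemma 2.2. □

**Remark 3.1.** In both theorems, (A5) may also be replaced by joint norm continuity of $T$, or by (4). Indeed, each $v_k$ is some $d_i$. So if $\mu<0$, there is a subsequence $y_j\to v$ of $\{v_k\}$ with $T(y_j,y_{j+1})\le\mu/(2r)$. This contradicts continuity. Under (4), it gives $T(v,y_j)\to-\infty$, which contradicts (A4).

The next theorem shows that differentiability in Corollary 3.2 cannot be weakened to subdifferentiability, for this or any other explicit method.

**Theorem 3.4.** *Suppose that $C$ has no core point, and fix an explicit method on $C$. There is a bifunction $T$ with the following properties:*

- *$T$ satisfies (A1)–(A4), and $EP(T)\ne\emptyset$;*
- *every section $T(x,\cdot)$ is continuous and has a subgradient at every point of $C$;*
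- *the outputs $z_n$ do not converge weakly to a point of $EP(T)$.*

*Moreover, either one of the following can be required in addition:*

(a) *$T$ is strongly monotone;*

(b) *$T(\cdot,y)$ is weakly sequentially upper semicontinuous for every $y\in C$.*

*Proof.* The set $C$ is not a single point. After a translation and a dilation, we may assume that $0\in C$ and $2e\in C$ for a unit vector $e$. Put $c_n=\frac12+\frac1{2n}$ and $c_\infty=\frac12$, and let $\ell_\infty$ be the constant function $\frac12$.

We construct $T$ while the method runs. When it selects $d_n$, Lemma 2.3 provides $w_n$ and $\lambda_n$ with $\lambda_n(d_n)<c_n-c_{n+1}$ and $\lambda_n(w_n)\ge2^{2n+5}$. Put

$$\ell_n=c_n-\lambda_n,\qquad p=\sum_{n=1}^\infty2^{-n-3}w_n,\qquad q=p+e.$$

Then $p,q\in C$ and $\|p\|\le\frac18$. Since $\lambda_n\ge0$ on $C$,

$$\ell_n\le c_n\text{ on }C,\qquad\ell_n(d_n)>c_{n+1},\qquad\ell_n(p),\ \ell_n(q)\le1-2^{n+2}.\tag{9}$$

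We also divide the indices into consecutive nonempty blocks $I_1,I_2,\dots$, deciding after each output $z_n$ whether the current block ends at $n$. There are two possible outcomes.

- *Case I.* There are infinitely many blocks.
- *Case II.* There is a last block $I_J$. It is infinite, and we adjoin the index $\infty$ to it.

In each part we associate a bifunction with every possible outcome. We then check that its section at $d_n$ depends only on the choices already made at that time. That section can therefore be given to the method, and the resulting run is the true run on the final bifunction.

**(a) Definition of the bifunction.** Let $h_0=-1-\langle\cdot,e\rangle$. For each block $I_j$, put $\tau_j=2^{-j}$ and

$$\rho_j=\max_{m\in I_j}\ell_m,\qquad h_j=\tau_j(1+\rho_j),\qquad G_j=\max\{h_0,\dots,h_{j-1}\},\qquad\theta_j=2\tau_j-G_j.$$

Also put

$$G=G_\infty=\max\{0,h_0,h_1,\dots\},\qquad\rho_j^x=\max\{\ell_m:m\in I_j,\ c_m\ge\rho_j(x)\}\quad(x\in C).$$

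On $C$ we have $\ell_m\le c_m\downarrow\frac12$, $\rho_j\le1$ and $h_j\le2\tau_j$. So these maxima are attained at every point and are uniform limits of finite maxima of continuous affine functions. They are therefore continuous and convex, with a subgradient at every point of $C$. Note that $\rho_j^x\le\rho_j$, with equality at $x$.

Consider the closed subsets of $C$

$$\begin{gathered}X_j=\{x:G_j(x)=G(x),\ \tau_j\le G(x)\le2\tau_j\},\\ Y_j=\{x:h_j(x)=G(x)\ge\tau_j\},\qquad X_\infty=\{x:G(x)=0\},\end{gathered}$$

where the upper bound is omitted in $X_1$. They cover $C$. Indeed, if $G(x)>0$, take the least $j$ with $G(x)>\tau_j$. In Case II this $j$ is at most $J$, since $G\ge h_J>\tau_J$. Every later $h_i$ is at most $\tau_j$, so $x\in X_j\cup Y_j$. Each point lies in only finitely many of the sets.

Attach to these sets the following *branches*:

$$\begin{aligned}&G_j(y)-G_j(x)&&\text{for }x\in X_j,\text{ including }j=\infty,\\&\theta_j(x)\rho_j^x(y)-\theta_j(y)\rho_j(x)&&\text{for }x\in Y_j.\end{aligned}$$

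Let $B(x,y)$ be the largest value among the branches available at $x$, and define

$$T(x,y)=B(x,y)+\langle x,y-x\rangle.$$

For $x\in Y_j$ we have

$$0\le\rho_j(x)\le1,\qquad\theta_j(x)\ge\tau_j(1-\rho_j(x))\ge0.\tag{10}$$

Thus every branch vanishes at $y=x$ and is continuous, convex and everywhere subdifferentiable in $y$. This gives (A1), (A4) and the stated regularity of the sections.

*Monotonicity.* The branch on $Y_j$ is at most

$$R_j(x,y)=\theta_j(x)\rho_j(y)-\theta_j(y)\rho_j(x),$$

and $R_j(x,y)+R_j(y,x)=0$. For $x\in Y_j$ we claim that

$$R_j(x,y)\le G_j(y)-G_j(x)\qquad\text{if }G_j(y)\ge h_j(y),\tag{11}$$

$$R_j(x,y)\le G_{j+1}(y)-G(x)\qquad\text{if }G_{j+1}(y)\le\tau_j.\tag{12}$$

In (11), the right side minus the left side equals

$$\theta_j(x)(1-\rho_j(y))-\theta_j(y)(1-\rho_j(x)).$$

This is nonnegative by (10) and the hypothesis, which reads $\theta_j(y)\le\tau_j(1-\rho_j(y))$.

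For (12), put $\gamma=G_{j+1}(y)$. Then $\rho_j(y)\le\gamma/\tau_j-1\le0$ and $\theta_j(y)\ge2\tau_j-\gamma$. By (10),

$$R_j(x,y)\le(1-\rho_j(x))(\gamma-\tau_j)-(2\tau_j-\gamma)\rho_j(x)=\gamma-h_j(x)=\gamma-G(x).$$

Now take a branch of index $i$ at $x$ and a branch of index $j\ge i$ at $y$. We show that their values, at $(x,y)$ and $(y,x)$ respectively, have nonpositive sum. If $i=j$, this follows from antisymmetry when the branches are of the same kind, and from (11) otherwise.

If $i<j$, then $G(y)\le\tau_i$ and $G_j(x)=G(x)$. The branch at $x$ is at most $G_j(y)-G_j(x)$, either directly or by (12). The branch at $y$ is at most $G_j(x)-G_j(y)$, either directly or by (11). So $B$ satisfies (A2), and $T$ is strongly monotone.

*Condition (A3).* Suppose first that $G(x)>0$. Some neighbourhood of $x$ meets only finitely many of the closed sets above. Hence every point $x'$ sufficiently near $x$ lies only in sets that contain $x$.

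For each of the finitely many relevant $j$, we also have $\rho_j^{x'}\le\rho_j^x$ when $x'$ is near $x$. If $\rho_j(x)\le\frac12$, this holds because $\rho_j^x=\rho_j$. Otherwise it holds because the numbers $c_m$ accumulate only at $\frac12$. By (10) and continuity, $B(\cdot,y)$ is upper semicontinuous at $x$.

Suppose next that $G(x)=0$, so that $\rho_j(x)\le-1$ for all $j$. For $x_t=x+t(z-x)$ with $0<t<\frac12$, convexity gives $\rho_j(x_t)\le2t-1<0$. Thus $x_t$ lies in no $Y_j$, and

$$B(x_t,y)\le G(y)=B(x,y).$$

So $B$ and $T$ satisfy (A3). By Lemma 2.1 applied to $B$, the set $EP(T)$ consists of a single point $u$.

*Dependence on earlier choices.* Let $n\in I_j$. By (9), $\rho_j(d_n)>c_{n+1}$. So $\rho_j(d_n)$ and the function $\rho_j^{d_n}$ involve only indices $m\le n$. Also $G(d_n)\ge h_j(d_n)>\tau_j$. Hence later blocks do not affect $G(d_n)$, and $d_n$ lies in no set of index greater than $j$. The available branches, and therefore $T(d_n,\cdot)$, are determined at time $n$.

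*Failure of the method.* End the current block at $n$ exactly when $\langle z_n,e\rangle>\frac15$. By (9), every finite block $I_j$ satisfies $h_j(p),h_j(q)\le-3$. Also $h_0(p)<0$ and $-3<h_0(q)<0$.

In Case I, we have $G(p)=0$, and so $B(p,u)=G(u)\ge0$. Therefore

$$0\le T(u,p)\le\langle u,p-u\rangle,$$

which gives $\|u\|\le\|p\|\le\frac18$. But $\langle z_n,e\rangle>\frac15$ infinitely often.

In Case II, we have $G_J(q)=h_0(q)$, $\rho_J(q)=\frac12$ and $q\in Y_J$. Since $\rho_J^q=\rho_J\ge\frac12$,

$$B(q,u)\ge\tfrac12\bigl(G_J(u)-G_J(q)\bigr)\ge\tfrac12\langle q-u,e\rangle.$$

Consequently

$$0\le T(u,q)\le\tfrac12\langle u-q,e\rangle+\tfrac14\|q\|^2.$$

As $\langle q,e\rangle\ge\frac78$ and $\|q\|\le\frac98$, we obtain $\langle u,e\rangle\ge\frac{31}{128}>\frac15$. But $\langle z_n,e\rangle\le\frac15$ for all large $n$.

In both cases $z_n$ does not converge weakly to $u$. This proves (a).

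**(b)** Put $\varphi_j=(\langle\cdot,e\rangle-\frac18)^+$ for odd $j$, and $\varphi_j=(\frac78-\langle\cdot,e\rangle)^+$ for even $j$. Let $\sigma_1=1$. When a block $I_j$ with $j\ge2$ begins, choose $\sigma_j>0$ so that

$$\sigma_j(\varphi_j(d_i)+1)<\sigma_{j-1}/2\quad\text{for all earlier points }d_i.\tag{13}$$

For $m\in I_j$, put $k_m=\sigma_j(\varphi_j+\ell_m)$. In Case II this also defines $k_\infty$. In Case I put $k_\infty=0$. In both cases $k_m\le k_\infty+o(1)$ uniformly on bounded subsets of $C$.

It follows that $K=\max_{1\le m\le\infty}k_m$ is attained at every point. It is convex, everywhere subdifferentiable and weakly sequentially continuous. Define

$$T(x,y)=\begin{cases}\max\{k_m(y):k_m(x)=K(x)\}-K(x)&\text{if }K(x)>k_\infty(x),\\K(y)-K(x)&\text{if }K(x)=k_\infty(x).\end{cases}$$

The maximum in the first line is over a finite set. So (A1), (A4) and the regularity of the sections hold. Since $T(x,y)\le K(y)-K(x)$, condition (A2) holds, and every solution minimizes $K$.

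Let $x_l$ converge weakly to $x$. If $K(x)>k_\infty(x)$, then for large $l$ every index attaining $K(x_l)$ also attains $K(x)$. If $K(x)=k_\infty(x)$, we use $T(x_l,y)\le K(y)-K(x_l)$. Either way, $\limsup_lT(x_l,y)\le T(x,y)$. This gives (b) and (A3).

By (9) and (13), $k_n(d_n)>k_m(d_n)$ for every $m>n$, including $m=\infty$. So $T(d_n,\cdot)$ is determined at time $n$.

End the block $I_j$ at $n$ exactly when $\varphi_j(z_n)<\frac18$. By (9), $k_m(p)<0$ and $k_m(q)<0$ for all finite $m$.

In Case I, $p$ is a solution. The numbers $\langle z_n,e\rangle$ are infinitely often below $\frac14$ and infinitely often above $\frac34$, so $z_n$ has no weak limit.

In Case II, the point $p$ (if $J$ is odd) or $q$ (if $J$ is even) is a solution, and $\min K=\sigma_J/2$. Hence $\varphi_J$ vanishes at every solution. But $\varphi_J(z_n)\ge\frac18$ for all large $n$, and $\varphi_J$ is weakly continuous. This completes the proof. □

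## 4. Applications

Let $A:C\to H$ be monotone and hemicontinuous, and let $g:C\to\mathbb R$ be convex and lower semicontinuous. Denote by $\Omega$ the set of $z\in C$ with

$$\langle Az,y-z\rangle+g(y)-g(z)\ge0\quad\text{for all }y\in C.\tag{14}$$

The case $A=0$ is the minimization problem considered in [7]. The case $g=0$ is the variational inequality of [3, 5].

**Lemma 4.1.** *The bifunction $T(x,y)=\langle Ax,y-x\rangle+g(y)-g(x)$ satisfies (A1)–(A5), and $EP(T)=\Omega$.*

*Proof.* Only (A3) needs proof. Put $x_t=x+t(z-x)$ and $y_s=x+s(y-x)$. Monotonicity gives

$$s\langle Ax_t,y-x\rangle\le t\langle Ax_t,z-x\rangle+\langle Ay_s,y_s-x_t\rangle.$$

The function $t\mapsto\langle Ax_t,z-x\rangle$ is bounded. Let $t\downarrow0$, divide by $s$, and let $s\downarrow0$. This yields $\limsup_{t\downarrow0}\langle Ax_t,y-x_t\rangle\le\langle Ax,y-x\rangle$. Lower semicontinuity of $g$ now gives (A3). □

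**Theorem 4.1.** *Suppose that $\Omega\ne\emptyset$. Take $T$ as in Lemma 4.1 and $S=I$, and let $f$ and the parameters be as in Theorem 3.3. Then the sequence of that theorem converges strongly to $z=P_\Omega f(z)$. Each inner step uses one new value of $A$, and minimizes over $C$ the sum of $\|y\|^2+r_ng(y)$ and a maximum of finitely many affine functions.*

*Proof.* Combine Lemma 4.1 with Theorem 3.3, and expand $\Phi_k$. □

Theorem 3.1 also applies to Galerkin approximation. In Mosco's theory [15] the operators are assumed to be bounded on bounded sets. For increasing inner approximations of $C$, this assumption is unnecessary.

**Theorem 4.2.** *Let $g=0$, and let $C_1\subset C_2\subset\cdots$ be convex subsets of $C$ with dense union. Suppose that $z_n\in C_n$ and $\langle Az_n,y-z_n\rangle\ge0$ for all $y\in C_n$. Then every weak subsequential limit of $\{z_n\}$ solves (14). If $\langle Ax-Ay,x-y\rangle\ge\sigma\|x-y\|^2$ on $C$ for some $\sigma>0$, then $z_n$ converges strongly to the unique solution.*

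*Proof.* For $d\in D=\bigcup_nC_n$ and all large $n$,

$$\sigma\|d-z_n\|^2\le\langle Ad,d-z_n\rangle,$$

where $\sigma=0$ in the merely monotone case. The first assertion follows from Corollary 3.1.

If $\sigma>0$, this inequality shows that $\{z_n\}$ is bounded. Hence it converges weakly to the unique solution $z$, and

$$\sigma\limsup_n\|d-z_n\|^2\le\langle Ad,d-z\rangle\quad(d\in D).$$

Theorem 3.1 provides $d\to z$ along which the right side tends to $0$. So $z_n\to z$. □

**Example 4.1.** In $\ell^2$, with its usual basis $\{e_n\}$, let

$$C=\Bigl\{x\ge0:\sum_nnx_n\le1\Bigr\},\qquad Ax=\sum_nn^2\bigl(nx_n-\tfrac12\bigr)^+e_n.$$

Only finitely many terms are nonzero along any given segment of $C$. So $A$ is monotone and hemicontinuous, and $0$ solves (14) with $g=0$.

On the other hand, $e_n/n\to0$ while $\langle A(e_n/n),e_n/n\rangle=n/2$. Thus $A$ is unbounded near this solution, and its bifunction is discontinuous and violates (4).

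The set $C$ has no core point. Given $d\in C$, choose $n_1<n_2<\cdots$ with $n_kd_{n_k}\le4^{-k}$. Then $\sum_k2^{-k}e_{n_k}/n_k$ belongs to $C$ and is dominated by no multiple of $d$.

On this set, therefore, Theorem 4.1 solves every solvable monotone hemicontinuous variational inequality. By Theorem 3.4, no explicit method solves every strongly monotone equilibrium problem on it that satisfies (A1)–(A4) and has continuous, subdifferentiable sections. General background on the operators used here can be found in [11].
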